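# Plug-in bandwidth selection with unconstrained pilot matrices under linear transformations of the data

Claude

*Autonomous unpublished manuscript*

**Abstract** Multivariate plug-in selectors with scalar pilot bandwidths are usually applied to sphered data. The unconstrained pilot matrices of Chacón and Duong (2010) were introduced partly to make this step unnecessary. We determine how far this aim is met by their two-stage selector with normal kernels. Its relative rate $n^{-2/(d+6)}$ holds uniformly over a family of linear transformations of the data, for every sufficiently regular density, if and only if $a_1a_d^2/a_2^3$ is bounded over the family, where $a_1\le\dots\le a_d$ are the singular values. For $d=2$ this covers all transformations. For $d\ge3$ we construct a smooth density and deterministic changes of units, growing polynomially with $n$, under which the mean integrated squared error exceeds its optimum by a power of $n$. Moreover, for $d\ge3$, every density and every $n$ above a threshold depending only on $d$, almost every sample admits transformations, depending on that sample, which bring the $L_1$ error arbitrarily close to its largest possible value.

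**Keywords** Affine equivariance · Lower bounds · Multivariate kernel density estimation · Plug-in method · Pre-sphering

**Mathematics Subject Classification** 62G07, 62G20

## 1 Introduction

Kernel density estimators are routinely applied to variables measured in unrelated units, so their accuracy should not depend much on the coordinates in which the data are recorded. Given a random sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, $d\ge2$, we consider the estimator

$$\hat f_{nH}(x)=n^{-1}\sum_{i=1}^n\phi_H(x-X_i).$$

Here $\phi_H$ is the centred normal density with variance $H$, and $H$ belongs to the set $\mathcal F=\mathcal F_d$ of symmetric positive definite matrices. The usual error criterion is $\mathrm{MISE}(H)=\mathbb E\int(\hat f_{nH}-f)^2$, and plug-in selectors estimate the minimizer $H_{\rm AMISE}$ of its asymptotic approximation.

This target is equivariant: replacing each $X_i$ by $AX_i$ replaces it by $AH_{\rm AMISE}A^T$. Selectors with scalar pilot bandwidths lack this property, which is why the data are first scaled or sphered. Chacón and Duong (2010, Sect. 3.2) let the pilot range over all of $\mathcal F$ and concluded that no preliminary transformation is then required. Their pilot, however, minimizes the Euclidean norm of a bias vector, and this norm depends on the coordinates.

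In this paper we find exactly when their convergence theorem can be strengthened to hold uniformly over changes of coordinates. For bivariate data it always can, although the selector is not equivariant. From dimension three onwards it cannot, and the worst case is a complete failure of the density estimate, even for normal data.

Section 2 describes the effect of a linear map on the selector. Section 3 reviews earlier work and gives the necessary and sufficient condition for a uniform rate. Section 4 contains lower bounds for the error of the density estimate. After some concluding remarks, the proofs are collected in an appendix.

## 2 Plug-in selectors for transformed data

### 2.1 Higher-order derivatives as forms

A form is a homogeneous polynomial. A form of degree $r$ can be written uniquely as $p(x)=(x^{\otimes r})^Tv$ with $v$ a symmetric tensor, and we put $\|p\|=\|v\|$. The coefficient of a monomial $m$ in $p$ is $[m]p$. The norm $\|p\|$ is orthogonally invariant and equivalent to $\max_m|[m]p|$.

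For matrices, $\|\cdot\|$ is the spectral norm, $|\cdot|$ the determinant and $\preceq$ the positive semidefinite order. The coordinate vectors are $e_1,\dots,e_d$, the gradient operator is $\mathsf D$, and $\Delta_W=\sum_{i,j}W_{ij}\partial_i\partial_j$.

Let $\varphi$ and $\varphi_n$ be the true and empirical characteristic functions, and define

$$d\mu=(2\pi)^{-d}|\varphi(\omega)|^2d\omega,\qquad d\hat\mu_G=(2\pi)^{-d}e^{-\omega^TG\omega/2}|\varphi_n(\omega)|^2d\omega .$$

For even $r$, the functional $\psi_r=\int f\,\mathsf D^{\otimes r}f$ and its estimator $\hat\psi_r(G)=n^{-2}\sum_{i,j}\mathsf D^{\otimes r}\phi_G(X_i-X_j)$ correspond, up to the sign $(-1)^{r/2}$, to the forms

$$p_r(x)=\int(\omega^Tx)^r\,d\mu,\qquad \hat p_{r,G}(x)=\int(\omega^Tx)^r\,d\hat\mu_G .$$

### 2.2 The two-stage selector

We study the selector recommended by Chacón and Duong (2010, Sect. 4.1); see also Chacón and Duong (2013, Sect. 4.1). Let $S$ be the sample variance matrix.

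1. Take the normal reference pilot $\hat G_6=2[2/\{(d+6)n\}]^{2/(d+8)}S$.
2. Choose $\hat G_4\in\mathcal F$ to minimize $\|n^{-1}\mathsf D^{\otimes4}\phi_G(0)+\frac12(\operatorname{vec}^TG\otimes I_{d^4})\hat\psi_6(\hat G_6)\|$.
3. Return $\hat H(\hat G_4)$, where $\hat H(G)$ minimizes

$$n^{-1}(4\pi)^{-d/2}|H|^{-1/2}+\tfrac14\int(\omega^TH\omega)^2\,d\hat\mu_G .\tag{1}$$

For a sextic form $P$ and $\Gamma\in\mathcal F$, define the quartic forms

$$Q_\Gamma(x)=|\Gamma|^{-1/2}(x^T\Gamma^{-1}x)^2,\qquad F_P(\Gamma)=Q_\Gamma-\Delta_\Gamma P .$$

Put $\hat P=\hat p_{6,\hat G_6}$ and $g_n=\{180(2\pi)^{-d/2}/n\}^{2/(d+6)}$. At $G=g_n\Gamma$, the vector in step 2 corresponds to the form $g_nF_{\hat P}(\Gamma)/60$.

### 2.3 The effect of a linear transformation

Apply the selector to $AX_1,\dots,AX_n$, with $A$ invertible, and write its output as $A\hat H_AA^T$. Thus $\hat H_A$ is the selected bandwidth in the original coordinates.

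Steps 1 and 3 are equivariant. In step 2, the form for the transformed data at $AGA^T$ is the original form at $G$, composed with $A^{-1}$ and divided by $|\det A|$. Hence

$$\hat H_A=\hat H(g_n\hat\Gamma_A),\qquad \hat\Gamma_A\in\operatorname*{argmin}_{\Gamma\in\mathcal F}\|F_{\hat P}(\Gamma)\circ A^{-1}\| .\tag{2}$$

Minimizers exist by Lemma 1 in the appendix, and our results hold whichever is chosen. We measure the relative error by

$$\rho_n(A)=\|H_{\rm AMISE}^{-1/2}\hat H_AH_{\rm AMISE}^{-1/2}-I\| .$$

This error, ratios of MISE values and the $L_1$ error are all the same in either system of coordinates. The losses found below are therefore not artefacts of normalization.

## 3 Uniform rates of convergence

### 3.1 The existing results

#### 3.1.1 Scalar pilots

Jones and Sheather (1991) chose a univariate pilot so that the diagonal terms cancel the leading smoothing bias. Wand and Jones (1994) extended this approach to each fourth-order functional separately. Duong and Hazelton (2003) used one scalar pilot for all the functionals, after scaling or sphering, and rates for both selectors appear in Duong and Hazelton (2005). Wand and Jones (1993) showed that sphering followed by scalar smoothing can be inefficient.

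#### 3.1.2 Unconstrained pilots

Chacón and Duong (2010) obtained the relative rate $n^{-2/(d+6)}$ and observed that their bias vector cannot in general be made zero. The same rate holds for smoothed cross validation (Chacón and Duong 2011), and Chacón and Duong (2013) treated density derivatives. These are the closest results to ours, and they concern one fixed system of coordinates. We know of no earlier bound, upper or lower, for the worst case of (2) over $A$.

### 3.2 A necessary and sufficient condition

For a matrix $A$ with singular values $0<a_1\le\dots\le a_d$, let

$$\chi(A)=a_1a_d^2/a_2^3 .$$

**Theorem 1** *Suppose that:*

(D) *$f$ is bounded, has finite second moments, and has square integrable partial derivatives up to order six.*

*Then, for every $K\ge1$,*

$$\sup_{\chi(A)\le K}\rho_n(A)=O_P(n^{-2/(d+6)}).$$

*In particular, for $d=2$, $\sup_A\rho_n(A)=O_P(n^{-1/4})$ and $\sup_A\int|\hat f_{n\hat H_A}-f|\to0$ in probability, where both suprema are over all invertible matrices.*

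The bivariate statement arises because $\chi(A)=a_1/a_2\le1$ when $d=2$. The restriction on $\chi$ cannot be relaxed for any family of matrices.

**Theorem 2** *Let $\mathcal A$ be any set of invertible matrices on which $\chi$ is unbounded. There is a density in the Schwartz class such that, for every $T>0$, some $A\in\mathcal A$, not depending on $n$, satisfies*

$$\mathbb P\{\rho_n(A)>Tn^{-2/(d+6)}\}\to1 .$$

The relevant quantity is thus $\chi$ and not the condition number. Multiplying one variable by an arbitrarily small $\epsilon$ gives $\chi=\epsilon$ and is harmless in every dimension. Multiplying two variables by $\epsilon$ gives $\chi=\epsilon^{-2}$ when $d\ge3$.

To explain the exponents, rotate and rescale so that $A^{-1}$ becomes

$$\Lambda=\operatorname{diag}(1,\epsilon_2,\dots,\epsilon_d),\qquad \epsilon_i=a_1/a_i .\tag{3}$$

Criterion (2) then multiplies the coefficient of each monomial $m$ by the *weight* $m(1,\epsilon_2,\dots,\epsilon_d)$. There are $d(d+1)/2$ quartic monomials divisible by $x_1^2$, as many as the pilot has parameters. We show that their coefficients can always be cancelled together, and that bounding them keeps the pilot from degenerating. Their smallest weight is $\epsilon_d^2$. The largest weight of any other monomial is $\epsilon_2^3$, and $\chi=\epsilon_2^3/\epsilon_d^2$.

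## 4 Failure in three or more dimensions

### 4.1 Changes of units

Theorem 2 concerns the constant in the relative rate. The next result shows that a deterministic change of units can also spoil the rate of the density estimator. Here $\mathrm{MISE}(\hat H_A)$ is the MISE function evaluated at the selected matrix.

**Theorem 3** *For each $d\ge3$ there is a density in the Schwartz class with the following property. Let $A_n=\operatorname{diag}(1,\kappa_n,\dots,\kappa_n,\kappa_n^2)$, where $0<\kappa_n\le n^{4/(d+8)}$ and*

$$L_n=(\kappa_n^{2d+13}/n^4)^{1/(2d+12)}\to\infty .$$

*Then*

$$\frac{\inf_{H\in\mathcal F}\mathrm{MISE}(H)}{\mathrm{MISE}(\hat H_{A_n})}=O_P\big(L_n^{-1/(d+4)}\big).$$

The largest permitted $\kappa_n$ gives $L_n=n^{2(d+5)/\{(d+6)(d+8)\}}$. For $d=3$, the efficiency tends to zero throughout the range $n^{4/19}\ll\kappa_n\le n^{4/11}$.

### 4.2 General linear transformations

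The densities in Theorems 2 and 3 are specially constructed. When the worst transformation is taken for the sample at hand, the failure occurs for every density.

**Theorem 4** *For each $d\ge3$ there is an integer $n_0(d)$ such that, for every density $f$ on $\mathbb R^d$ and every $n\ge n_0(d)$,*

$$\sup_{A\ \mathrm{invertible}}\int|\hat f_{n\hat H_A}-f|=2\qquad\text{almost surely.}$$

No two densities are at $L_1$ distance greater than 2. The cause of the failure is topological. Since the two-dimensional sphere has no continuous unit tangent field, there are always axes in which a degenerating pilot cancels, in the limit, $d(d+1)/2+1$ coefficients of the bias. For almost every sample, these axes can be chosen so that no pilot in $\mathcal F$ cancels the same coefficients. Suitable units then force the selector towards the degenerate solution.

## 5 Concluding remarks

For bivariate data, Theorem 1 supports the omission of a preliminary transformation, uniformly over all coordinate systems. In higher dimensions no such guarantee is possible. This is compatible with the theorem of Chacón and Duong (2010), in which the coordinates are fixed.

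A remedy is to combine the unconstrained pilot with pre-sphering, as Duong and Hazelton (2003) did for scalar pilots. The sphered versions of two linearly related samples differ by an orthogonal map, so the resulting set of minimizers is exactly equivariant. The rate is retained by Theorem 1, because $\chi(S^{-1/2})$ is bounded in probability under (D).

Our results concern exact minimization in the two-stage selector with normal kernels, and the lower bounds use increasingly ill-conditioned transformations. They do not measure the loss at moderate condition numbers or in a particular software implementation. Selectors with further stages remain to be studied.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line. For matrices, $M\asymp N$ means $cN\preceq M\preceq CN$.

### Preliminary results

Let $\mathcal P$ be the set of sextic forms $P$ such that $u(\mathsf D)^2P>0$ for every nonzero cubic form $u$. This set is open. Its defining property is preserved by invertible linear substitutions and by restriction to subspaces. It contains $p_6$, since $u(\mathsf D)^2p_6=720\int u^2d\mu$, and likewise it contains $\hat P$. For orthogonal $U$,

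$$F_P(\Gamma)\circ U=F_{P\circ U}(U^T\Gamma U).\tag{4}$$

The first lemma is a partial, matrix-valued version of the cancellation of Jones and Sheather (1991).

**Lemma 1** *Let $P\in\mathcal P$ and $W\succeq0$, $W\ne0$.*

(i) *The map $\Gamma\mapsto\Delta_WF_P(\Gamma)$ has an invertible derivative everywhere on $\mathcal F$, as does $\Gamma\mapsto\Delta_WQ_\Gamma$. The first map has a unique zero $\Gamma^*(P,W)$, which is continuous in $(P,W)$.*

(ii) *If $(P,W)$ ranges over a compact set of such pairs and $\Delta_WF_P(\Gamma)$ stays bounded, then $\Gamma$ stays in a compact subset of $\mathcal F$.*

*Proof* Put $\gamma=\operatorname{tr}(W\Gamma^{-1})$. Then $\Delta_WF_P(\Gamma)=x^T(N-M)x$, where

$$N=4|\Gamma|^{-1/2}(\gamma\Gamma^{-1}+2\Gamma^{-1}W\Gamma^{-1}),\qquad v^TMv=\tfrac12\partial_v^2\Delta_W\Delta_\Gamma P .$$

(i) The matrix $M-N$ is the gradient of

$$J(\Gamma)=8|\Gamma|^{-1/2}\gamma+\tfrac14\Delta_W\Delta_\Gamma^2P .$$

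The first summand equals $8(2\pi)^{-d/2}\int\omega^TW\omega\,e^{-\omega^T\Gamma\omega/2}d\omega$, so its Hessian is positive definite. Writing $W=\sum_iw_iw_i^T$, the second equals $\frac14\sum_i(\partial_{w_i}\Delta_\Gamma)^2P$, a positive definite quadratic function of $\Gamma$. Also $J\to\infty$ as $\Gamma$ leaves the compact subsets of $\mathcal F$. Hence $J$ has exactly one critical point, and the implicit function theorem gives its continuity.

(ii) Since $\Gamma^{-1}W\Gamma^{-1}\preceq\gamma\Gamma^{-1}$, we have $N\asymp|\Gamma|^{-1/2}\gamma\Gamma^{-1}$. The spectral decompositions of $W$ and $\Gamma$ and the definition of $\mathcal P$ give $M\asymp\|\Gamma\|I$.

Suppose that $\|\Gamma\|\to\infty$ with $N-M$ bounded. Then $N\asymp\|\Gamma\|I$, so $\Gamma$ has a bounded condition number. This gives $\|N\|\le C\|\Gamma\|^{-d/2-2}$, a contradiction. Thus $\Gamma$ and $N$ are bounded. Finally, $\|N\|\ge c|\Gamma|^{-1/2}\|\Gamma\|^{-2}$ bounds $|\Gamma|$ away from zero. □

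By (ii), the criterion in (2) has compact sublevel sets for fixed $A$, locally uniformly in the sextic form. Minimizers therefore exist. If $P_\ell\to P\in\mathcal P$, the minimizers for $P_\ell$ approach the set of minimizers for $P$.

**Lemma 2** *Assume* (D) *and put $H_0=n^{2/(d+4)}H_{\rm AMISE}$, which does not depend on $n$. Then $\hat P-p_6=O_P(n^{-2/(d+8)})$. There is also an invertible linear map $\mathcal L$ such that, uniformly for $\Gamma$ in any compact subset of $\mathcal F$,*

$$n^{2/(d+4)}\hat H(g_n\Gamma)-H_0=g_n\mathcal L\{\Delta_{H_0}F_{p_6}(\Gamma)\}+o_P(g_n).$$

*Proof* For $r\in\{4,6\}$, a unit vector $x$ and deterministic $G$, the diagonal terms of $\hat p_{r,G}(x)$ sum to

$$b=n^{-1}(2\pi)^{-d/2}(r-1)!!\,|G|^{-1/2}(x^TG^{-1}x)^{r/2}.$$

We have

$$\mathbb E\hat p_{r,G}(x)=b+(1-n^{-1})\int(\omega^Tx)^re^{-\omega^TG\omega/2}d\mu,\qquad
\operatorname{Var}\hat p_{r,G}(x)\le C(n^{-1}+|G|^{1/2}b^2).\tag{5}$$

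Indeed, the variance formula for a U-statistic gives the bound $C\|f\|_\infty(n^{-1}\|\partial_x^rf\|_2^2+n^{-2}\|\partial_x^r\phi_G\|_2^2)$.

The quantity $\hat p_{r,G}(x)$ is decreasing in $G$, and a form is determined by its values at finitely many points. With probability tending to one, $\hat G_6$ lies between two fixed multiples of $n^{-2/(d+8)}I$. Applying (5) to these two matrices proves the first claim.

For fixed $\Gamma$, (5) and dominated convergence give $g_n^{-1}(\hat p_{4,g_n\Gamma}-p_4)\to F_{p_6}(\Gamma)/60$ in probability. For any $\eta\in(0,1)$, a compact set is covered by finitely many order intervals $[(1-\eta)\Gamma_j,(1+\eta)\Gamma_j]$. Monotonicity and continuity of the limit therefore make the convergence uniform.

The matrices $H_0$ and $n^{2/(d+4)}\hat H(G)$ minimize $(4\pi)^{-d/2}|H|^{-1/2}+\Delta_H^2p/96$ for $p=p_4$ and $p=\hat p_{4,G}$, respectively. These functions have positive definite Hessians. The gradient of the second summand is $1/24$ times the matrix of the quadratic form $\Delta_Hp$. The implicit function theorem now gives the expansion. □

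Let $\mathcal C_d$ be the convex cone generated by sixth powers of linear forms on $\mathbb R^d$; see Reznick (1992) for such cones. Suppose that a random vector $\xi$ has finite sixth moments and that no nonzero sextic form vanishes at $\xi$ almost surely. Then $\mathbb E(\xi^Tx)^6$ is interior to $\mathcal C_d$, because every nonzero linear functional that is nonnegative on $\mathcal C_d$ is positive at it. Taking $\xi$ standard normal shows that $\|x\|^6$ is interior.

**Lemma 3** *Every interior point $P$ of $\mathcal C_d$ is the form $p_6$ of a density in the Schwartz class.*

*Proof* Subtract from $P$ a small multiple of a sum of sixth powers that span the sextic forms, and expand the remainder in sixth powers. After merging and rescaling terms, $P=\sum_{j=1}^Ns_j^2(\xi_j^Tx)^6$, where $s_j=1/(2N)$, no two $\xi_j$ are parallel, and the powers span.

For $s'$ near $s=(s_j)$, the function $f(z)=\phi_I(z)\{1+\sum_js_j'\sin(R\xi_j^Tz)\}$ is a density. Since $p_6(x)=\int(\partial_x^3f)^2$, the Riemann–Lebesgue lemma gives

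$$R^{-6}p_6(x)\to\tfrac12\|\phi_I\|_2^2\sum_j(s_j')^2(\xi_j^Tx)^6\qquad(R\to\infty).$$

This is convergence of quadratic polynomials in $s'$, and the limit has a surjective derivative at $s$. By the inverse function theorem, for large $R$ some $s'$ makes $p_6$ a positive multiple of $P$. A dilation of $f$ makes the multiple one. □

For $d\ge3$, write $x=(x',x_d)$ and let $P'$ be the restriction of $P$ to $x_d=0$. In dimension $d-1$, put $F_P^*=F_{P'}\{\Gamma^*(P',e_1e_1^T)\}$. Let $\mathcal M_0$ consist of the quartic monomials divisible by $x_1^2$, except $x_1^2x_d^2$. Let $k(m)$ be the degree of $m$ in $x_d$.

**Lemma 4** *Fix $P_0\in\mathcal P$. For all $P$ near $P_0$ and all small $\tau>0$ there is $\Gamma\in\mathcal F$ such that, with $\lambda=\tau^{-1/(d+6)}$,*

$$[m]F_P(\Gamma)=\begin{cases}0&\text{if }m\in\mathcal M_0,\\ \lambda\{[m]F_{P_0}^*+O(\tau+\|P-P_0\|)\}&\text{if }k(m)=0,\\ O(\lambda\tau^{-\lfloor k(m)/2\rfloor})&\text{for every }m.\end{cases}$$

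*Proof* Take $\Gamma=\lambda\{\operatorname{diag}(\Sigma,0)+\tau vv^T\}$ with $\Sigma\in\mathcal F_{d-1}$ and $v=(w^T,1)^T$. Then

$$\frac{F_P(\Gamma)}{\lambda}=|\Sigma|^{-1/2}\Big\{(x'-x_dw)^T\Sigma^{-1}(x'-x_dw)+\frac{x_d^2}{\tau}\Big\}^2-\Delta_\Sigma P-\tau\partial_v^2P,\tag{6}$$

where $\Delta_\Sigma$ acts on $x'$. The terms of degree at most one in $x_d$ extend smoothly to $\tau=0$, where they equal

$$F_{P'}(\Sigma)-x_d\{\partial_wQ_\Sigma+\Delta_\Sigma\partial_dP|_{x_d=0}\}.$$

At $\tau=0$, the equations for $m\in\mathcal M_0$ with $k(m)=0$ say that $\partial_1^2F_{P'}(\Sigma)=0$. By Lemma 1 they have a unique, nondegenerate solution. The equations with $k(m)=1$ are affine in $w$. Their linear part is, up to nonzero factors, $w\mapsto\partial_w\partial_1^2Q_\Sigma$, which is invertible because $\partial_1^2Q_\Sigma$ is positive definite.

The Jacobian in $(\Sigma,w)$ is thus block triangular and invertible. The equations have a solution that is smooth in $(P,\tau)$ near $(P_0,0)$, and substituting it in (6) gives the bounds. □

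### Proof of Theorem 1

Write $A^{-1}=a_1^{-1}U\Lambda V$, with $U,V$ orthogonal and $\Lambda$ as in (3). By (4), $\Gamma=U^T\hat\Gamma_AU$ minimizes $\|F_P(\Gamma)\circ\Lambda\|$, where $P=\hat P\circ U$. By Lemma 2, on an event of probability tending to one, all these forms $P$ lie in one compact subset of $\mathcal P$.

At $\Gamma^*(P,e_1e_1^T)$ the coefficients of monomials divisible by $x_1^2$ vanish, and the others are bounded. Comparison with this matrix gives

$$c\,\epsilon_d^2\|\partial_1^2F_P(\Gamma)\|\le\|F_P(\Gamma)\circ\Lambda\|\le C\epsilon_2^3 .$$

Thus $\|\partial_1^2F_P(\Gamma)\|\le C\chi(A)$. By Lemma 1(ii), all the $\hat\Gamma_A$ with $\chi(A)\le K$ lie in one compact subset of $\mathcal F$, and Lemma 2 gives the rate.

For the last assertion, the $L_1$ distance between the estimates with bandwidths $\hat H_A$ and $H_{\rm AMISE}$ is at most $\|\phi_{\hat H_A}-\phi_{H_{\rm AMISE}}\|_1$, which tends to zero with $\rho_n(A)$. The second estimate converges to $f$ in probability in $L_2$, and hence in $L_1$ because both are densities. □

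### Proof of Theorem 2

Necessarily $d\ge3$. Let $Z$ be lognormal with moments $m_j=\mathbb EZ^j=3^{j^2}$, and put

$$P_0=\mathbb E(x_1+Zx_2)^6-\theta(x_1^2+x_2^2)^3+\theta\|x\|^6 .$$

For small $\theta>0$ the first two terms together belong to $\mathcal C_2$, so $P_0$ is interior to $\mathcal C_d$.

*Step 1: no pilot cancels the coefficients of $x_1^{4-j}x_2^j$ for $j=0,1,2,3$.* For a quartic form $q$, put $q_j=[x_1^{4-j}x_2^j]q/\binom4j$ and

$$\sigma(q)=q_0^2q_3-3q_0q_1q_2+2q_1^3 .$$

The square of $ax_1^2+2bx_1x_2+cx_2^2$ has $(q_0,\dots,q_3)=(a^2,ab,(ac+2b^2)/3,bc)$. Hence $\sigma(Q_\Gamma)=0$.

For $q=\Delta_\Gamma P_0$ these four numbers are $(c_0+u,c_1,c_2+u/3,c_3)$, where

$$u=6\theta\sum_{i\ge3}\Gamma_{ii},\qquad c_j=30(\Gamma_{11}m_j+2\Gamma_{12}m_{j+1}+\Gamma_{22}m_{j+2}).$$

Let $b_j=\Gamma_{11}m_j+\Gamma_{22}m_{j+2}$. Since $m_jm_{j+2}=9m_{j+1}^2$, we have $20b_j\le c_j\le40b_j$. The Cauchy–Schwarz inequality gives $b_jb_{j+2}\ge9b_{j+1}^2$, and so $b_0b_3\ge81b_1b_2$. Also $b_3\ge3^8b_1$.

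It follows that $c_0c_3\ge3c_1c_2$ and $c_3\ge c_1$, whence $q_0q_3\ge3q_1q_2$. Thus $\sigma(\Delta_\Gamma P_0)\ge2c_1^3>0$, which proves the claim.

*Step 2: approximate cancellation.* Let $\Gamma=\lambda\operatorname{diag}(s\Sigma,1)$, with $s>0$ and $\lambda=s^{-(d+3)/(d+6)}$. Then $F_{P_0}(\Gamma)$ is even in $x_d$, and

$$F_{P_0}(\Gamma)|_{x_d=0}=\lambda\{Q_\Sigma-6\theta\|x'\|^4-s\Delta_\Sigma P_0'\}.$$

At $s=0$ the expression in braces vanishes for a scalar matrix $\Sigma_0$. By Lemma 1(i) and the implicit function theorem, some $\Sigma=\Sigma_0+O(s)$ makes its second derivative in $x_1$ vanish. The resulting matrix $\Gamma_s$ cancels every coefficient in $\mathcal M_0$, and the coefficients with $k(m)=0$ are $O(\lambda s)=O(s^{3/(d+6)})$.

*Step 3: conclusion.* Take $A_\ell\in\mathcal A$ with $\chi(A_\ell)\to\infty$, and decompose $A_\ell^{-1}$ as in the previous proof. Passing to a subsequence, assume that $U_\ell\to U$. By Lemma 3, choose $f$ with $p_6=P_0\circ U^T$. Then $P_\ell=p_6\circ U_\ell\to P_0$.

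Fix a small $s$. By Lemma 1(i), for large $\ell$ there are matrices $\Gamma_{s,\ell}\to\Gamma_s$ with $\partial_1^2F_{P_\ell}(\Gamma_{s,\ell})=\partial_1^2F_{P_0}(\Gamma_s)$. A monomial outside $\mathcal M_0$ has weight at most $\epsilon_2^3$ if $k(m)=0$. Otherwise its weight is at most $\max(\epsilon_d^2,\epsilon_2^2\epsilon_d)=o(\epsilon_2^3)$. Letting $\ell\to\infty$ and then $s\to0$, we obtain

$$\min_\Gamma\|F_{P_\ell}(\Gamma)\circ\Lambda_\ell\|=o(\epsilon_2^3).$$

The four monomials of Step 1 have weights at least $\epsilon_2^3$, so their coefficients tend to zero at the minimizers. By Step 1, the sets $\mathcal G_\ell$ of minimizers of $\|F_{p_6}(\Gamma)\circ A_\ell^{-1}\|$ eventually avoid every compact subset of $\mathcal F$. Lemma 1(ii) then gives

$$T_\ell=\min_{\Gamma\in\mathcal G_\ell}\|\Delta_{H_0}F_{p_6}(\Gamma)\|\to\infty .$$

For fixed $\ell$, the distance from $\hat\Gamma_{A_\ell}$ to $\mathcal G_\ell$ tends to zero in probability. Lemma 2 yields $\rho_n(A_\ell)/g_n\ge cT_\ell-o_P(1)$, with $c$ independent of $\ell$. □

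### Proof of Theorem 3

By Lemma 3, for small $\eta>0$ there is a density with

$$p_6=P_0=\|x\|^6+\eta x_1x_2^3x_d^2 .$$

Here $F_{P_0}^*=0$, since a scalar pilot cancels all coefficients for $\|x'\|^6$. Put $t=\kappa_n^{-1/2}$ and $\lambda=t^{-1/(d+6)}$. Then $t\to0$, $t\ge n^{-2/(d+8)}$ and $A_n^{-1}=\operatorname{diag}(1,t^2,\dots,t^2,t^4)$. By Lemma 2, it suffices to work on the event $\|\hat P-P_0\|\le Tt$ for arbitrary fixed $T$. Constants may depend on $T$.

*Step 1: the minimum of the criterion.* Apply Lemma 4 with $\tau=t$. Outside $\mathcal M_0$, the weighted coefficients are $O(\lambda t^7)$ for $k=0$, $O(\lambda t^8)$ for $k=1$, and $O(\lambda t^{4k-\lfloor k/2\rfloor})$ for $k\ge2$. The minimum in (2) is therefore $O(\lambda t^7)$. For $\Gamma=\hat\Gamma_{A_n}$ and $F=F_{\hat P}(\Gamma)$, this implies

$$[m]F=O(\lambda t)\quad\text{for }m\in\mathcal M_0\cup\{x_1x_2^3\},\qquad [x_1^2x_d^2]F=O(\lambda/t).\tag{7}$$

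*Step 2: the shape of the pilot.* Let $s=\|\Gamma\|$ and $B=\Gamma/s$. Since $[x_1^4]F\ge s^{-d/2-2}-Cs$ and $\lambda t\to0$, we have $s\ge c$. Thus $\zeta=t+\lambda t/s\to0$.

Write $Q_\Gamma/s=(x^TRx)^2$, with $R=\beta B^{-1}$ and $\beta>0$. Then

$$F/s=(x^TRx)^2-6(\operatorname{tr}B)\|x\|^4-24\|x\|^2x^TBx-\eta\Delta_B(x_1x_2^3x_d^2)+O(t).$$

The term in $\eta$ contains no monomial divisible by $x_1^2$. Put $\alpha=B_{11}+\frac12\operatorname{tr}B\ge\frac12$. The coefficients of $x_1^3x_j$, $1\le j\le d$, give

$$R_{11}Re_1=12(\alpha I+B)e_1+O(\zeta).\tag{8}$$

In particular, $c\le R_{11}\le C$. Define $z>0$ by $12(\alpha z+z^2)=\beta R_{11}$. Multiplying (8) by $B$ gives

$$\{(\alpha+z)I+B\}(B-zI)e_1=O(\zeta).$$

The first factor is at least $I/2$. Hence $B_{1j}=O(\zeta)$ for $j>1$, and then $R_{1j}=O(\zeta)$ by (8). The remaining coefficients in $\mathcal M_0$ now give

$$R_{11}R_{ij}=12(\alpha I+B)_{ij}+O(\zeta)\qquad\text{for }(i,j)\ne(d,d).\tag{9}$$

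The coefficient of $x_1x_2^3$ in $F/s$ is $4R_{12}R_{22}-48B_{12}-2\eta B_{dd}+O(t)$. By (7), $B_{dd}=O(\zeta)$. For large $n$, some $i<d$ therefore has $B_{ii}\ge1/d$. For this $i$, (9) gives

$$\beta R_{11}=R_{11}(RB)_{ii}=12(\alpha B+B^2)_{ii}+O(\zeta)\ge c .$$

Consequently $R_{dd}\ge\beta/B_{dd}\ge c/\zeta$, and

$$[x_1^2x_d^2]F=s\{2R_{11}R_{dd}+O(1)\}\ge cs/\zeta .$$

Comparison with (7) gives $s\le C(\lambda+\lambda^2/s)$. So $s\le C\lambda$ and $\Gamma_{dd}\le Cs\zeta\le C\lambda t$. We conclude that

$$g_n\Gamma\preceq G^+:=Cg_n\lambda\operatorname{diag}(1,\dots,1,t).$$

*Step 3: the loss in MISE.* Apply (5) with $r=4$, $x=e_d$ and the deterministic matrix $G^+$. The term $b$ has exact order $g_n\lambda t^{-2}$, which is that of $L_n$, and $|G^+|\to0$. By Chebyshev's inequality and monotonicity, outside an event of probability tending to zero,

$$\hat p_{4,g_n\Gamma}(e_d)\ge\hat p_{4,G^+}(e_d)\ge cL_n .$$

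Let $H=\hat H_{A_n}$, let $h$ be its smallest eigenvalue, and put

$$v=n^{-1}(4\pi)^{-d/2}|H|^{-1/2},\qquad E=v+\int(1-e^{-\omega^TH\omega/2})^2d\mu .$$

Then $\mathrm{MISE}(H)\ge E-C/n$ and $E\ge c\min(1,\|H\|^2)$. If $\|H\|\ge1$, the assertion follows at once.

Otherwise $\|H\|^2\le CE$. Stationarity of (1) along the ray through $H$ gives

$$d\,v=\int(\omega^TH\omega)^2\,d\hat\mu_{g_n\Gamma}\ge ch^2L_n ,$$

so $h^2\le CE/L_n$. Therefore

$$E\ge v\ge cn^{-1}\|H\|^{-(d-1)/2}h^{-1/2}\ge cn^{-1}E^{-d/4}L_n^{1/4}.$$

Thus $E\ge cL_n^{1/(d+4)}n^{-4/(d+4)}$, whereas $\inf_H\mathrm{MISE}(H)=O(n^{-4/(d+4)})$. □

### Proof of Theorem 4

We use two classical facts (Guillemin and Pollack 1974).

- The sphere $\mathbb S^2$ has no continuous unit tangent field. As it is simply connected, no nonempty subset of its unit tangent bundle can be a covering space of it under the natural projection.
- If a smooth map $\Phi(P,z)$ into a Euclidean space is a submersion, then zero is a regular value of $\Phi(P,\cdot)$ for almost every $P$. This is the parametric transversality theorem.

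Define

$$\mathcal M=\mathcal M_0\cup\{x_1x_2^3,\;x_2^4\}\quad(d=3),\qquad \mathcal M=\mathcal M_0\cup\{x_1x_2^3,\;x_1x_2^2x_3\}\quad(d\ge4),$$

and $\mathcal M'=\{m\in\mathcal M:k(m)=0\}$. Then $\mathcal M$ has $\dim\mathcal F_d+1$ elements and $\mathcal M'$ has $\dim\mathcal F_{d-1}+2$. With $\mathrm O(d)$ the orthogonal group, put

$$\mathcal Z(P)=\{(U,\Sigma)\in\mathrm O(d)\times\mathcal F_{d-1}:[m]F_{(P\circ U)'}(\Sigma)=0\text{ for all }m\in\mathcal M'\}.$$

**Lemma 5** *The set $\mathcal Z(P)$ is nonempty for every $P\in\mathcal P$.*

*Proof* Let $d=3$. For $\nu\in\mathbb S^2$, restrict $P$ to the plane $\nu^\perp$ and apply Lemma 1(i) with $W=I_2$. At the resulting pilot, $F$ is a harmonic quartic form on that plane. It is independent of the orthonormal basis used and continuous in $\nu$.

A nonzero harmonic quartic equals $a\cos4(\vartheta-\vartheta_0)$ on the unit circle, so it has four nondegenerate maxima. If $F$ were nonzero for every $\nu$, these maxima would form a covering of $\mathbb S^2$ by unit tangent vectors, which is impossible. Hence $F$ vanishes for some $\nu$, which we take as the last column of $U$.

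Let $d\ge4$. For a unit vector $e\in\mathbb R^3\subseteq\mathbb R^{d-1}$, put $F^e=F_{P'}\{\Gamma^*(P',ee^T)\}$. The cubic form $\partial_eF^e$ is odd, so it has zeros on the unit circle of $\mathbb R^3\cap e^\perp$. If these zeros were simple for every $e$, they would form a compact set projecting locally homeomorphically onto $\mathbb S^2$. This would again be a covering.

So for some $e=u_1$ there is a multiple zero $u_2$. Complete these to an orthonormal basis $u_1,u_2,u_3$ of $\mathbb R^3$, and then to an orthogonal matrix $U$ with last column $e_d$. In these coordinates $\partial_1^2F^e=0$, and the multiple zero makes the coefficients of $x_1x_2^3$ and $x_1x_2^2x_3$ vanish. □

**Lemma 6** *For almost every $P\in\mathcal P$ there is $(U,\Sigma)\in\mathcal Z(P)$ such that no $\Gamma\in\mathcal F_d$ satisfies*

$$[m]F_{P\circ U}(\Gamma)=0\quad\text{for all }m\in\mathcal M.\tag{10}$$

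*Proof* For $\Gamma\in\mathcal F_d$, the map $q\mapsto\Delta_\Gamma(x_d^2q)$ is a bijection of the quartic forms. Indeed, if $x_d^kq_k(x')$ is the lowest nonzero term of $q$ in powers of $x_d$, the lowest term of its image is $(k+2)(k+1)\Gamma_{dd}x_d^kq_k\neq0$. The same argument in dimension $d-1$ shows that $\Delta_\Sigma$ maps the sextic forms onto the quartic forms.

Let $\mathcal Z_1(P)$ be the set of triples $(U,\Sigma,\Gamma)$ with $(U,\Sigma)\in\mathcal Z(P)$ that satisfy (10). All its defining equations are affine in $P$. By varying $(P\circ U)'$, we can give arbitrary values to the coefficients defining $\mathcal Z(P)$. Adding $x_d^2q$ to $P\circ U$ leaves these values unchanged and gives arbitrary values to the coefficients in (10). The maps defining $\mathcal Z$ and $\mathcal Z_1$ are therefore submersions.

By parametric transversality and Lemma 5, for almost every $P$ the set $\mathcal Z(P)$ is a nonempty manifold of dimension $\dim\mathrm O(d)-2$, while $\mathcal Z_1(P)$ is empty or a manifold of dimension $\dim\mathrm O(d)-3$. The smooth projection from $\mathcal Z_1(P)$ to $\mathcal Z(P)$ cannot be onto. □

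**Lemma 7** *There is $n_0(d)$ such that, for $n\ge n_0(d)$ and every density $f$, the law of $\hat P$ is absolutely continuous on the space of sextic forms.*

*Proof* For $n\ge d+2$, the samples with nonsingular $S$ form a connected open set of full Lebesgue measure, on which $\hat P$ is real analytic. It suffices to find one such sample at which its derivative is surjective. The derivative is then surjective almost everywhere, so null sets have null preimages.

Choose $z_1,\dots,z_N$, with $N$ depending only on $d$, at which the derivative of $(z_j)\mapsto\sum_j\mathsf D^{\otimes6}\phi_I(z_j)$ maps onto the symmetric tensors. Such points exist. Otherwise $u(\mathsf D)\phi_I$ would be constant, hence zero, for some nonzero sextic form $u$, and its Fourier transform rules this out.

For small vectors $y_j$, consider the sample made up of

- the pairs $(j+1)e_1\pm y_j$, for $j\le N$;
- the points $\pm(I-\sum_jy_jy_j^T)^{1/2}e_i$, for $i\le d$;
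- $n-2N-2d$ copies of the origin.

Its first two moments do not depend on the $y_j$. Neither does $G=\hat G_6$, and $G\asymp n^{-1-2/(d+8)}I$. Set $y_j=G^{1/2}z_j/2$. Up to an invertible linear map not depending on $(z_j)$, the tensor $\hat\psi_6(G)$ equals

$$\sum_{i,l}\mathsf D^{\otimes6}\phi_I\{G^{-1/2}(X_i-X_l)\}=\text{constant}+2\sum_j\mathsf D^{\otimes6}\phi_I(z_j)+\text{remainder}.$$

Every argument in the remainder has norm at least $cn^{1/2}$ and a bounded derivative in $(z_j)$. The derivative of the remainder is thus $O(n^2e^{-cn})$, and surjectivity follows for large $n$. □

**Lemma 8** *There is $c=c(n,d)>0$ such that $\hat H(G)\succeq cG$ for every sample of size $n$ and every $G\in\mathcal F$.*

*Proof* By equivariance, take $G=I$. Constants here depend only on $n$ and $d$. The measure $\hat\mu_I$ has mass $n^{-2}\sum_{i,j}\phi_I(X_i-X_j)\ge\phi_I(0)/n$ and density at most $(2\pi)^{-d}e^{-\|\omega\|^2/2}$. Every sufficiently thin slab therefore carries at most half its mass, which gives $\int(\omega^TH\omega)^2d\hat\mu_I\ge c\|H\|^2$.

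At $H=I$, criterion (1) is at most $C$. Its minimizer thus satisfies $\|H\|\le C$ and $|H|\ge c$, and these bound its smallest eigenvalue below. □

We can now prove the theorem. By Lemmas 6 and 7, almost surely $P=\hat P$ has a pair $(U,\Sigma)$ as in Lemma 6. Fix such a sample. By the uniqueness in Lemma 1(i), $[m]F^*_{P\circ U}=0$ for all $m\in\mathcal M'$.

Take $A_\epsilon^{-1}=U\operatorname{diag}(\epsilon^{w_1},\dots,\epsilon^{w_d})$ and apply Lemma 4 to $P\circ U$, with the following choices. The entries equal to 8 in the second row are absent when $d=4$.

| Dimension | $(w_1,\dots,w_d)$ | $\tau$ | $b$ |
|---|---|---|---|
| $d=3$ | $(0,2,6)$ | $\epsilon^3$ | $8$ |
| $d\ge4$ | $(0,6,7,8,\dots,8,11)$ | $\epsilon^2$ | $19$ |

Every monomial in $\mathcal M$ has weight at least $\epsilon^b$. At the pilot supplied by Lemma 4, every weighted coefficient is $O(\lambda\epsilon^{b+1})$, for the following reasons.

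- The coefficients in $\mathcal M_0$ vanish.
- The other two members of $\mathcal M$ have coefficients $O(\lambda\tau)$. Their weights are at most $\epsilon^6$ for $d=3$ and $\epsilon^{18}$ for $d\ge4$.
- Monomials outside $\mathcal M$ with $k\le1$ have coefficients $O(\lambda)$ and weights at most $\epsilon^{b+1}$.
- For $k\ge2$ we have $\epsilon^{kw_d}\tau^{-\lfloor k/2\rfloor}\le\epsilon^{b+1}$.

In both cases $\lambda\epsilon\to0$, so the minimum in (2) is $o(\epsilon^b)$. With $\Gamma_\epsilon=U^T\hat\Gamma_{A_\epsilon}U$, it follows that $[m]F_{P\circ U}(\Gamma_\epsilon)\to0$ for every $m\in\mathcal M$. Since (10) has no solution, $\Gamma_\epsilon$ has no limit point in $\mathcal F$ as $\epsilon\to0$.

If $\Gamma_\epsilon$ were bounded along a subsequence, the coefficient of $x_1^4$ would bound $|\Gamma_\epsilon|$ away from zero and produce such a limit point. Hence $\|\Gamma_\epsilon\|\to\infty$, and Lemma 8 gives $\|\hat H_{A_\epsilon}\|\to\infty$.

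The estimate $\hat f_{n\hat H_{A_\epsilon}}$ therefore assigns vanishing mass to each fixed ball $\mathcal B$, so

$$\liminf_{\epsilon\to0}\int|\hat f_{n\hat H_{A_\epsilon}}-f|\ge2\int_{\mathcal B}f .$$

Letting $\mathcal B$ increase to $\mathbb R^d$ completes the proof. □
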